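\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\Ind}{Ind}

\title{Convergence of Separated Critical Points Below $C^1$:\\ The Sharp Sobolev Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f_n$ and $f$ be $C^1$ functions on a compact $D$-manifold with boundary, and suppose that the critical points of $f_n$ stay a fixed distance from each other and from the boundary. Maullin-Sapey and Davenport showed that if $f_n\to f$ in $C^1$, and the critical points of $f$ are isolated and interior, then the numbers of local maxima, minima and saddles converge. We replace $C^1$ convergence by a condition on directions alone: the set where a gradient vanishes, or the two are nearly opposite, must have length tending to zero. For maxima and minima, the critical points of $f$ then need not be isolated. We deduce that, for $D\ge2$ and $1<q<\infty$, convergence in $W^{s,q}$ can take the place of $C^1$ convergence if and only if $(s-1)q>D-1$, and we settle the corresponding Besov endpoints. For Morse limits and $s<2+D/q$ in this range, we find the optimal rate at which the separation may shrink. A version for random fields is also given.
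\end{abstract}

\section{Introduction}

The peaks of an estimated image or surface are often reported as findings in their own right. Doing so presumes that an estimate $f_n$ eventually has as many peaks as its target $f$. Maullin-Sapey and Davenport \cite[Theorems 2 and 3]{MD} justified this for $C^1$ functions on a compact $D$-manifold with boundary $S$. They assume that $f_n\to f$ in $C^1$, that the critical points of $f$ are isolated and interior, and that those of $f_n$ remain a fixed distance apart. They conclude that the numbers of local maxima, minima and saddles converge, as does the number of critical points of each non-zero homological index. They also show that uniform convergence is not enough \cite[Example 2]{MD}.

Error bounds for derivatives, however, are often integral bounds, which give no uniform control of the gradient. We therefore ask how weak the convergence may be. Keeping $f_n$ and $f$ of class $C^1$, and keeping the critical points of $f_n$ away from each other and from $\partial S$, we obtain the following answers.
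\begin{itemize}
\item Neither $f_n$ nor $\nabla f_n$ has to converge. It suffices that the set where $\nabla f_n$ and $\nabla f$ are nearly opposite, or one of them vanishes, has length tending to zero. The numbers of maxima and minima then converge. If $f$ has isolated critical points, so does the number of saddles, and the critical groups are preserved (Theorem \ref{thm:main}).
\item For $D\geq 2$, $s>0$ and $1\le q,\rho\le\infty$, convergence in the Besov space $B^s_{q,\rho}$ can replace $C^1$ convergence exactly when $s>1+(D-1)/q$, or equality holds and $\rho=1$. This is the condition for embedding into $C^1$ in \emph{one dimension fewer}. In every other case, any number of spurious peaks can persist (Theorem \ref{thm:sharp}).
\end{itemize}
For instance, $H^2$ convergence is sufficient on surfaces and insufficient in three dimensions. When $f$ is Morse with interior critical points, and $s<2+D/q$ lies in the range above, we also allow the separation to tend to zero, at a rate that cannot be improved (Theorem \ref{thm:rate}). One clause of \cite[Theorem 3]{MD} does not extend: below $C^1$, homologically trivial critical points can appear, so their number is not controlled (Example \ref{ex:invisible}).

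Two existing approaches come close. The first is the stability of critical groups under $C^1$-small perturbations with a uniformly isolated critical point; see \cite{Chang,MW}, and \cite[Corollary 4.10]{GT} for $C^1$ functions on $\R^D$. It already identifies the kind of each critical point under the hypotheses of \cite{MD}. Corvellec and Hantoute \cite{CH,Cor} treat the uniform topology, but they require a continuous family of functions, each with a unique critical point in a common neighborhood, and a uniform Palais--Smale condition. We have no such family, and $|\nabla f_n|$ need not be bounded below away from the critical points.

The second approach is degree theory for Sobolev maps, where the exponent $D-1$ arises by restricting to well-chosen spheres \cite{Sve}. This controls the homological index, which cannot tell a maximum from a minimum even in the plane. We replace the spheres by thin lenses whose faces are almost level sets of $f$. These are isolating blocks in the tradition of Gromoll--Meyer and Conley \cite{GM,Con}, and their shape and name are taken from microlocal sheaf theory \cite[Definition 3.1]{GV}. The key observation is that the lenses are the sublevel sets of a single Lipschitz function. One of them therefore has a boundary that misses a given short set, and it computes the critical groups of $f$ and $f_n$ at once, however different the two are inside. Choosing levels that avoid a set of small one-dimensional content is an idea used in work on the Morse--Sard theorem \cite{BKK}. Our counterexamples combine a logarithmic cutoff with a thin tube, similar to the dipoles of \cite{BCL} and to the rescaling in \cite[Example 2]{MD}.

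Section \ref{sec:notation} fixes notation. Section \ref{sec:lens} proves the main theorem, Section \ref{sec:sob} determines the threshold, and Section \ref{sec:rate} treats shrinking separation. Random fields are considered in Section \ref{sec:prob}, and open questions in Section \ref{sec:disc}. An analytic estimate and a deformation argument are deferred to Appendices \ref{app:split} and \ref{app:lens}.

\section{Notation}\label{sec:notation}

Let $S$ be a compact connected smooth Riemannian manifold of dimension $D$, with distance $d$ and possibly empty boundary. Nothing is lost by this choice: a $C^1$ manifold has a compatible smooth structure, and components can be treated separately. The closed ball about $z$ is $B_r(z)$. Fix $r_0\in(0,1]$ such that, whenever $r\le r_0$ and $r<d(z,\partial S)$, the ball $B_r(z)$ is geodesically convex and lies in a normal chart at $z$. We call such balls \emph{small}.

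For $g\in C^1(S)$, the critical set is $Z(\nabla g)$ and the \emph{resolution} is
\[
R(g):=\inf\Big(\{1\}\cup\{d(x,y):x\ne y\in Z(\nabla g)\}\cup\{d(x,\partial S):x\in Z(\nabla g)\}\Big).
\]
So $R(g)>0$ means that the critical points are finite in number and interior. A \emph{local minimum} is a point $x\in\Int S$ near which $g\ge g(x)$, and likewise for maxima. At an isolated critical point, a local extremum is automatically strict.

\subsection{The Type of a Critical Point}

Let $x\in\Int S$ be an isolated critical point of $g$. Its homological index $\Ind^H(\nabla g,x)$ is the local Brouwer degree of $\nabla g$. Its critical groups are the integral singular homology groups
\[
C_*(g,x):=H_*\big(\{g\le g(x)\},\ \{g\le g(x)\}\setminus\{x\}\big),
\]
which by excision depend only on the germ of $g$. We use two standard facts; see \cite[Chapter 8]{MW} and \cite[Section 4.3]{GT}. First, $x$ is a local minimum if and only if $C_0(g,x)\neq0$. Second, a Morse point of index $\lambda$ has homological index $(-1)^\lambda$, and its only non-zero critical group is $C_\lambda=\mathbb Z$.

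\begin{defn}[Type]
The \emph{type} of $x$ is the triple
\[
T(g,x):=\big(\Ind^H(\nabla g,x),\ C_*(g,x),\ C_*(-g,x)\big),
\]
with groups taken up to isomorphism. The point is \emph{visible} if $T(g,x)\ne0$.
\end{defn}

Let $N_T(g)$ be the number of isolated interior critical points of type $T$. Following \cite{MD}, we write $N_C$, $N_M$, $N_m$, $N_S$ and $N^H_\lambda$ for the numbers of interior critical points, local maxima, local minima, saddles and points of homological index $\lambda$. As there, a \emph{saddle} is an isolated critical point of non-zero index that is not an extremum. When the critical points are isolated, each of $N_M,N_m,N_S$ and $N^H_\lambda$ ($\lambda\ne0$) is a sum of $N_T$ over a fixed set of non-zero types.

\subsection{Length and the Reversal Set}

\begin{defn}[Length]
The \emph{length} of $E\subseteq S$ is $\Lambda(E):=\sup_\psi|\psi(E)|$, where $\psi:S\to\R$ ranges over the $1$-Lipschitz functions and $|\cdot|$ is Lebesgue outer measure.
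\end{defn}

This variant of Kolmogorov's lower linear measure is monotone and countably subadditive. It satisfies $\Lambda(E)\le\sum_i\operatorname{diam}U_i$ for every countable cover $\{U_i\}$ of $E$, so it is at most the Hausdorff measure $\mathcal H^1(E)$. Since Lipschitz functions extend with the same constant, $|\psi(E)|\le L\Lambda(E)$ whenever $\psi$ is $L$-Lipschitz on $E$.

\begin{defn}[Reversal Set]
Write $\nu_g:=\nabla g/|\nabla g|$. For $f,g\in C^1(S)$ and $\theta\in(0,1]$, let
\[
E_\theta(f,g):=\big\{x\in\Int S:\ \nabla f(x)=0,\ \text{ or }\ \nabla g(x)=0,\ \text{ or }\ |\nu_f(x)+\nu_g(x)|\le\theta\big\}.
\]
\end{defn}

Where $|\nabla g-\nabla f|<|\nabla f|$, the two gradients make an acute angle. Hence, for every $t>0$,
\begin{equation}\label{eq:incl}
E_\theta(f,g)\subseteq\{|\nabla f|\le t\}\cup\{x\in\Int S:|\nabla g-\nabla f|>t\}.
\end{equation}

\subsection{Function Spaces}

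Let $s>0$ and $1\le q,\rho\le\infty$. If $u=\sum_{j\ge0}\Delta_ju$ is the Littlewood--Paley decomposition on $\R^D$, the norm of $u$ in $B^s_{q,\rho}$ is the $\ell^\rho$ norm of $(2^{js}\|\Delta_ju\|_{L^q})_j$. On a closed manifold, the space is defined through a finite atlas and a partition of unity. We regard $S$ as a domain in a closed manifold, and give $B^s_{q,\rho}(S)$ the infimum of the norms of extensions. We use two facts from \cite{Tri}. The embedding $B^s_{q,\rho}(S)\subset B^{s'}_{q,\rho'}(S)$ is compact when $s>s'$. For $1<q<\infty$, the Sobolev spaces satisfy
\begin{equation}\label{eq:sob}
B^s_{q,\min(q,2)}\subset W^{s,q}\subset B^s_{q,\infty}.
\end{equation}

\begin{defn}[Admissible Space]
Put $s_q:=1+(D-1)/q$. The space $B^s_{q,\rho}(S)$ is \emph{admissible} if $s>s_q$, or if $s=s_q$ and $\rho=1$.
\end{defn}

\section{Theory}

Throughout this section, $f_n$ and $f$ belong to $C^1(S)$. We first prove convergence under a geometric hypothesis, and then determine which norms imply it.

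\subsection{Directional Convergence and Lenses}\label{sec:lens}

\begin{assumption}[Short Reversal Sets]\label{A1}
For some $\theta\in(0,1]$, $\Lambda(E_\theta(f,f_n))\to0$.
\end{assumption}

\begin{assumption}[Critical Point Resolution]\label{A2}
$\liminf_{n\to\infty}R(f_n)>0$.
\end{assumption}

\begin{remark}
The resolution condition of \cite{MD} does not mention $\partial S$. Under their other hypotheses it is equivalent to Assumption \ref{A2}, because $C^1$ convergence keeps critical points away from the boundary. Here the boundary term is needed. On $[0,1]$, the functions $f=x$ and $f_n=x+2e^{-nx}/n$ satisfy Assumption \ref{A1}, yet $f_n$ has a local minimum at $(\ln 2)/n$.
\end{remark}

Assumption \ref{A1} holds in the setting of \cite{MD}, and well beyond it.

\begin{lemma}[Gradient Convergence in Length]\label{lem:length}
Suppose that $\mathcal H^1(Z(\nabla f))=0$, and that $\Lambda(\{x\in\Int S:|\nabla f_n-\nabla f|>t\})\to0$ for each $t>0$. Then Assumption \ref{A1} holds with $\theta=1$.
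\end{lemma}
\begin{proof}
Cover $Z(\nabla f)$ by open sets whose diameters sum to less than $\epsilon$. By compactness they cover $\{|\nabla f|\le t\}$ for some $t>0$. Then \eqref{eq:incl} gives $\limsup_n\Lambda(E_1(f,f_n))\le\epsilon$.
\end{proof}

We compare critical points on neighborhoods of the following kind.

\begin{defn}[Lens]
Let $B$ be a small ball and $a,b\in C^1(\Int B)$. If $W:=\{a\le0\le b\}$ is compact, we call it a \emph{lens}, with faces $W^+:=W\cap\{a=0\}$ and $W^-:=W\cap\{b=0\}$. A function $g\in C^1(S)$ is \emph{adapted} to $W$ if, at each point of $W^+\cup W^-$, there is a vector along which $a$, $b$ and $g$ all have negative derivative.
\end{defn}

The next lemma is a form of a classical fact about isolating blocks. Since our faces are only $C^1$ and may meet tangentially, we prove it in Appendix \ref{app:lens}.

\begin{lemma}[Homology of a Lens]\label{lem:lens}
Let $g$ be adapted to a lens $W$.
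\begin{itemize}
\item[(i)] If $g$ has no critical point in $W$, then $H_*(W,W^-)=H_*(W,W^+)=0$.
\item[(ii)] If $g$ has exactly one, $w$, then $H_*(W,W^-)\cong C_*(g,w)$ and $H_*(W,W^+)\cong C_*(-g,w)$.
\item[(iii)] If, in (ii), $w$ is a local minimum, then every function adapted to $W$ has a local minimum in $W$. The same holds for maxima.
\end{itemize}
\end{lemma}

We now construct a lens that is adapted to several functions at once.

\begin{thm}[Local Comparison]\label{thm:local}
Let $B=B_{r_2}(z)$ be a small ball, let $0<r_1<r_2$, and suppose that $f$ has no critical point in the shell $\Sigma:=\{r_1\le d(\cdot,z)\le r_2\}$. For $\theta\in(0,1]$, put
\[
m:=\min_\Sigma|\nabla f|,\qquad M:=\max_B|\nabla f|,\qquad \kappa:=\frac{\theta\, m\,(r_2-r_1)}{16M}.
\]
Let $g_1,g_2\in C^1(S)$ each have at most one critical point in $B$, and suppose that
\[
\Lambda\big(E_\theta(f,g_1)\cup E_\theta(f,g_2)\big)<\kappa .
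\]
If $g_1$ has a visible critical point $w\in B_\kappa(z)$, then $g_2$ has a critical point of the same type in $B$. If $w$ is a local minimum (maximum), then $f$ has a local minimum (maximum) in $B$.
\end{thm}

\begin{remark}
We have $E_\theta(f,f)\subseteq E_\theta(f,g)$ for every $g$. So either $g_i$ may be taken to be $f$ itself, provided that $f$ has at most one critical point in $B$.
\end{remark}

\begin{proof}
Let $E$ be the union of the two reversal sets. Put $\ell:=r_2-r_1$, $\epsilon:=\theta m/4$ and
\[
\beta:=\big(d(\cdot,z)-r_1\big)_+^2/\ell,\qquad \psi:=|f-f(z)|+\epsilon\beta\qquad\text{on }B.
\]
The function $\beta$ is $C^1$. Its gradient vanishes off $\Sigma$ and has norm at most $2$ on $\Sigma$, so
\begin{equation}\label{eq:slope}
\epsilon|\nabla\beta|\le\tfrac12\theta|\nabla f|\quad\text{on }B.
\end{equation}
In particular $\psi$ is $2M$-Lipschitz on $B$, and $|\psi(E\cap B)|<2M\kappa=\epsilon\ell/2$. We can therefore choose
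\[
\tau\in(\epsilon\ell/2,\ \epsilon\ell)\setminus\psi(E\cap B).
\]
Define
\[
a:=f-f(z)+\epsilon\beta-\tau,\qquad b:=f-f(z)-\epsilon\beta+\tau .
\]
As $\max(a,-b)=\psi-\tau$, we have $W=\{\psi\le\tau\}$ and $W^+\cup W^-=\{\psi=\tau\}$. On $\partial B$ we have $\psi\ge\epsilon\ell>\tau$, so $W$ is a lens. On $B_\kappa(z)$ we have $\psi\le2M\kappa<\tau$, so $w\in W$.

Let $g\in\{g_1,g_2\}$ and $\psi(x)=\tau$. Then $x\notin E$, so $v:=-(\nu_f+\nu_g)$ is defined at $x$ and $|v|>\theta$. Since $\langle\nu_f,v\rangle=\langle\nu_g,v\rangle=-|v|^2/2$, both $f$ and $g$ decrease along $v$. By \eqref{eq:slope},
\[
\langle\nabla f\pm\epsilon\nabla\beta,\,v\rangle\le-\tfrac12|\nabla f|\,|v|\,(|v|-\theta)<0,
\]
so $a$ and $b$ decrease too. Thus $f$, $g_1$ and $g_2$ are all adapted to $W$. The same vector shows that $(1-t)\nabla f+t\nabla g\ne0$ on $\{\psi=\tau\}$ for $t\in[0,1]$. Hence the three gradients have the same Brouwer degree $k$ on $\{\psi<\tau\}$.

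By Lemma \ref{lem:lens}, the triple $(k,H_*(W,W^-),H_*(W,W^+))$ is the type of the critical point of $g_i$ in $W$ if there is one, and is zero otherwise. For $i=1$ it equals $T(g_1,w)\ne0$, and taking $i=2$ proves the first claim. The second follows from Lemma \ref{lem:lens}(iii).
\end{proof}

Our main theorem follows by comparing the terms of the sequence with each other, as well as with $f$.

\begin{thm}[Critical Point Convergence]\label{thm:main}
Let $f_n,f\in C^1(S)$ satisfy Assumptions \ref{A1} and \ref{A2}. There is a finite set $P$ of interior critical points of $f$, and a type $T_p\neq0$ for each $p\in P$, such that the following hold.
\begin{itemize}
\item[(i)] For large $n$, the visible critical points of $f_n$ are in bijection with $P$. The point $p_n$ corresponding to $p$ has type $T_p$, and $p_n\to p$.
\item[(ii)] An isolated interior critical point $p$ of $f$ lies in $P$ if and only if it is visible, and then $T_p=T(f,p)$.
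\item[(iii)] Every local extremum of $f$ is strict and lies in $P$. A point $p\in P$ is a local maximum (minimum) of $f$ if and only if $p_n$ is one of $f_n$ for large $n$.
\end{itemize}
In particular, $N_M(f_n)=N_M(f)$ and $N_m(f_n)=N_m(f)$ for large $n$. If the interior critical points of $f$ are isolated, then for large $n$ we also have
\[
N_S(f_n)=N_S(f),\qquad N^H_\lambda(f_n)=N^H_\lambda(f)\ \ (\lambda\ne0),\qquad N_T(f_n)=N_T(f)\ \ (T\ne0).
\]
\end{thm}

\begin{proof}
Write $E_n:=E_\theta(f,f_n)$, and fix $\delta>0$ with $R(f_n)>\delta$ for large $n$. The interior critical set of $f$ lies in every $E_n$, so it has length zero. Given $z\in\Int S$, the set of distances from $z$ to points of $Z(\nabla f)$ is therefore compact, and null near $0$. Hence there are arbitrarily small balls about $z$ with a shell as in Theorem \ref{thm:local}. Call those of diameter less than $\delta$ \emph{test balls}.

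On a fixed test ball, Theorem \ref{thm:local} applies to $(g_1,g_2)=(f_{n'},f_n)$ for all large $n$ and $n'$. If $z$ is a regular point or an isolated critical point of $f$, and the ball is small enough, it also applies to $(f,f_n)$ and $(f_n,f)$.

\emph{Step 1: proof of (i).} Let $P$ be the set of subsequential limits of visible critical points of $f_n$. It lies in $\Int S$ by Assumption \ref{A2}. Let $B$ be a test ball about $p\in P$, with constant $\kappa$. For some arbitrarily large $n'$, the function $f_{n'}$ has a visible critical point in $B_\kappa(p)$. Fix such an $n'$, large enough for Theorem \ref{thm:local}, and call the type of this point $T_p$. Then every $f_n$ with $n$ large has a critical point $p_n\in B$ of type $T_p$, and it has no other critical point in $B$. Repeating this on smaller test balls shows that $p_n\to p$.

Distinct points of $P$ are consequently at least $\delta$ apart, so $P$ is finite. By compactness, for large $n$ each visible critical point of $f_n$ is within $\delta/2$ of some $p\in P$, and so equals $p_n$.

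\emph{Step 2: proof of (ii).} Let $z\in\Int S$ be a regular point or an isolated critical point of $f$. If $z\in P$, the pair $(f_n,f)$ yields a critical point of $f$ of type $T_z$ in every sufficiently small test ball about $z$. This point must be $z$. In particular $P\subseteq Z(\nabla f)$. Conversely, if $z$ is visible, the pair $(f,f_n)$ yields visible critical points of $f_n$ tending to $z$, so $z\in P$.

\emph{Step 3: proof of (iii).} By symmetry we consider only minima. Let $y$ be a local minimum of $f$. Take any test ball $B$ about $y$ inside an open set on which $f\ge f(y)$. A point of $\partial B$ with $f=f(y)$ would be critical, so $\mu:=\min_{\partial B}f>f(y)$. Since $f$ is Lipschitz, for large $n$ there is a level
\[
\tau\in(f(y),\mu)\setminus f(E_n\cap B).
\]
The compact set $V:=B\cap\{f\le\tau\}$ lies in $\Int B$. The minimum of $f_n$ over $V$ is not attained where $f=\tau$, since there both $f$ and $f_n$ decrease along $-(\nu_f+\nu_{f_n})$. So $f_n$ has a local minimum in $B$, and this is a visible critical point. As $B$ can be arbitrarily small, $y\in P$ and $y_n$ is a local minimum for large $n$. Thus $f$ has finitely many local minima, and they are therefore strict.

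Conversely, suppose that $p_n$ is a local minimum for large $n$. By the last sentence of Theorem \ref{thm:local}, every test ball about $p$ contains a local minimum of $f$. These all belong to the finite set $P$, so $p$ is one of them.
\end{proof}

For Morse functions, the resolution condition is also necessary for the total count to converge.

\begin{corr}[Necessity of Bounded Resolution]\label{cor:nec}
Suppose that Assumption \ref{A1} holds. Suppose also that $f$ and each $f_n$ have positive resolution and only visible critical points, as Morse functions without critical points on $\partial S$ do. Then $\liminf_n N_C(f_n)\ge N_C(f)$, and $N_C(f_n)\to N_C(f)$ if and only if Assumption \ref{A2} holds.
\end{corr}
\begin{proof}
Fix a sufficiently small ball about a critical point of $f$. For large $n$ it contains a critical point of $f_n$: otherwise Theorem \ref{thm:local} would apply to $(f,f_n)$ and produce one. This gives the inequality. If the counts eventually agree, these are all the critical points of $f_n$, and so $R(f_n)\to R(f)>0$. The converse is Theorem \ref{thm:main}.
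\end{proof}

Under the hypotheses of \cite{MD}, one also has $\limsup_n N_C(f_n)\le N_C(f)$ \cite[Theorem 1]{MD}. That bound depends on uniform convergence of the gradients.

\begin{example}\label{ex:invisible}
Let $f$ be smooth with $R(f)>0$, and take interior coordinates $y$ in which $f=y_1$ up to a constant. Let $\omega:\R^D\to[0,1]$ be a smooth, compactly supported, radially non-increasing function that equals $1$ only at $0$. For large $n$, put $f_n:=f-y_1\omega(ny)$. In the chart, $\partial_{y_1}f_n>0$ except at $y=0$, where $\nabla f_n=0$. The perturbation is supported in a shrinking ball, so Assumptions \ref{A1} and \ref{A2} hold, but $N_C(f_n)=N_C(f)+1$. The word ``visible'' in Theorem \ref{thm:main}(i) is thus essential.
\end{example}

\subsection{Sobolev Convergence and the Sharp Threshold}\label{sec:sob}

A function that is small in an admissible space can have a large gradient, but only on a short set. Estimates of this kind are familiar in potential theory \cite[Chapter 5]{AH}. The version we need is proved in Appendix \ref{app:split}. When $q=\infty$, read $x^q$ as $0$ for $x<1$ and as $\infty$ otherwise.

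\begin{lemma}[Length Estimates]\label{lem:split}
Let $X=B^s_{q,\rho}(S)$ be admissible. There is a constant $C$ such that the following hold for all $h\in X\cap C^1(S)$.
\begin{itemize}
\item[(i)] For all $t>0$, $\ \Lambda(\{x\in\Int S:|\nabla h|>t\})\le(C\|h\|_X/t)^q$.
\item[(ii)] Suppose that $\gamma:=2-s+D/q>0$. For each $r\in(0,1]$ we can write $h=h'+h''$, where $h'$ is smooth, $\|h'\|_{C^2}\le Cr^{-\gamma}\|h\|_X$, and for all $t>0$
\[
\Lambda(\{x\in\Int S:|\nabla h''|>tr\})\le r\,\big(Cr^{-\gamma}\|h\|_X/t\big)^q .
\]
\end{itemize}
\end{lemma}

For the counterexamples we use the standard creation of a pair of critical points \cite[Lemma 8.2]{Mil}. It states that, for $0\le\lambda<D$, there is a smooth function on $\R^D$ which equals a coordinate function outside a compact set and has exactly two critical points, both Morse, of indices $\lambda$ and $\lambda+1$.

\begin{thm}[The Sharp Threshold]\label{thm:sharp}
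Let $X=B^s_{q,\rho}(S)$, where $s>0$ and $1\le q,\rho\le\infty$.
\begin{itemize}
\item[(i)] Let $X$ be admissible. If $f_n,f\in C^1(S)$, $\mathcal H^1(Z(\nabla f))=0$ and $\|f_n-f\|_X\to0$, then Assumption \ref{A1} holds. Under Assumption \ref{A2}, all conclusions of Theorem \ref{thm:main} follow. When $s>s_q$, it is enough that $f_n-f$ is bounded in $X$ and tends to $0$ in $L^1$.
\item[(ii)] Let $D\ge2$ and let $X$ be inadmissible. Take any smooth $f$ with $R(f)>0$, and any integers $m_0,\dots,m_{D-1}\ge0$. There are smooth, uniformly Lipschitz functions $f_n$ which satisfy Assumption \ref{A2}, converge to $f$ uniformly and in $X$, and equal $f$ near $Z(\nabla f)\cup\partial S$. Their remaining critical points consist of $m_\lambda$ pairs of Morse points of indices $(\lambda,\lambda+1)$, for each $\lambda$. In particular,
\[
N_M(f_n)=N_M(f)+m_{D-1}\quad\text{and}\quad N_m(f_n)=N_m(f)+m_0\quad\text{for all }n.
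\]
\end{itemize}
For $1<q<\infty$, part (i) holds for $X=W^{s,q}(S)$ when $(s-1)q>D-1$, and part (ii) holds for it otherwise.
\end{thm}

\begin{proof}
Part (i) follows from Lemmas \ref{lem:length} and \ref{lem:split}(i). For its last sentence, note that the compact embedding of $X$ in $B^{s_q}_{q,1}(S)$ forces $f_n-f\to0$ in the latter space. The statement about $W^{s,q}$ follows from (i), (ii) and \eqref{eq:sob}. It remains to prove (ii). We flatten $f$ on a thin tube, and then insert a squeezed model whose critical points are spread out along the tube.

\emph{Step 1: the model.} Away from $Z(\nabla f)\cup\partial S$, choose coordinates $(t,y)\in\R\times\R^{D-1}$, with $|t|,|y|<3$, in which $f$ is an increasing affine function of $y_1$. We may assume that $f=y_1$. By inserting disjoint rescaled pairs, we obtain a Morse function $\Gamma=y_1+k$ with the prescribed critical points, where $k$ is smooth with compact support in $\{|t|<1,|y|<1\}$. Composing $\Gamma$ with a compactly supported diffeomorphism of this cylinder, we arrange that its critical points have distinct $t$-coordinates.

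\emph{Step 2: the sequence.} Let $\alpha(t)$ and $\zeta(y)$ be smooth cutoffs with values in $[0,1]$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Take $\zeta$ radially non-increasing. Then $\Phi:=\alpha(t)\zeta(y)y_1$ satisfies $\partial_{y_1}\Phi\le1$. Write $u^{(i)}(t,y):=2^{-i}u(t,2^iy)$, and define
\[
f_n:=f-\frac{n-1}{n^2}\sum_{i=n+1}^{2n}\Phi^{(i)}+\frac1n\,k^{(2n)} .
\]
The gradients of $\Phi^{(i)}$ and $k^{(i)}$ are bounded independently of $i$. So the $f_n$ are uniformly Lipschitz, and they converge uniformly to $f$.

In the chart, outside the support of $k^{(2n)}$, we have $\partial_{y_1}f_n\ge1-(n-1)/n>0$. That support lies in the tube $\{|t|<1,|y|<4^{-n}\}$. On this tube each $\Phi^{(i)}$ in the sum equals $y_1$, and so $f_n=\Gamma^{(2n)}/n$. The new critical points of $f_n$ are therefore the points $(t,4^{-n}y)$ with $(t,y)\in Z(\nabla \Gamma)$, and their Morse indices are unchanged. Their $t$-coordinates are distinct and independent of $n$, so Assumption \ref{A2} holds.

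\emph{Step 3: the norm.} For $u\in\{\Phi,k\}$ and $i\ge1$, scaling gives
\[
\|u^{(i)}\|_{L^q}\le C2^{-is_q},\qquad \|\nabla^{D+1}u^{(i)}\|_{L^q}\le C2^{i(D+1-s_q)} .
\]
Use $\|\Delta_jv\|_{L^q}\le C\|v\|_{L^q}$ for $j<i$, and $\|\Delta_jv\|_{L^q}\le C2^{-j(D+1)}\|\nabla^{D+1}v\|_{L^q}$ for $j\ge i$. As $1\le s_q\le D$, we get
\[
2^{js_q}\|\Delta_ju^{(i)}\|_{L^q}\le C2^{-|i-j|}.
\]
Young's inequality for sequences now gives $\|\sum_ic_iu^{(i)}\|_{B^{s_q}_{q,\rho'}}\le C\|c\|_{\ell^{\rho'}}$. Hence
\[
\|f_n-f\|_{B^{s_q}_{q,\rho'}}\le C\big(n^{1/\rho'-1}+n^{-1}\big)\longrightarrow0\qquad\text{for every }\rho'>1 .
\]
An inadmissible $X$ continuously contains $B^{s_q}_{q,\rho'}$ for some $\rho'>1$, which completes the proof.
\end{proof}

\begin{remark}
In (ii), $f_n=f$ outside a tube that shrinks to a segment. So length cannot be replaced in Assumption \ref{A1} by Hausdorff content of any dimension above one. The hypothesis $\mathcal H^1(Z(\nabla f))=0$ cannot be dropped from (i) either: see \cite[Example 6]{MD}, where $f$ has a line of critical points.
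\end{remark}

\subsection{Shrinking Resolution and Morse Limits}\label{sec:rate}

Near a Morse point, the ratio $m/M$ in Theorem \ref{thm:local} can be bounded below at every scale. This leads to a criterion for a single function $g$, with no lower bound on its resolution fixed in advance.

\begin{thm}[Optimal Resolution Rate]\label{thm:rate}
Let $f$ be a $C^2$ Morse function with no critical points on $\partial S$. Let $X=B^s_{q,\rho}(S)$ be admissible, with $\gamma:=2-s+D/q>0$. There is $c>0$, depending only on $f$, $S$ and $X$, such that for every $g\in C^1(S)$,
\[
\|g-f\|_X<c\,R(g)^\gamma\quad\Longrightarrow\quad N_T(g)=N_T(f)\ \text{ for all }T\ne0 .
\]
Conversely, suppose that $f$ is also smooth and has a critical point. Then there are a constant $C$ and Morse functions $g_n$ with $R(g_n)\to0$, $\|g_n-f\|_X\le CR(g_n)^\gamma$ and $N_M(g_n)=N_M(f)+1$.
\end{thm}

\begin{proof}
We begin with the usual $C^2$ stability of Morse functions (cf.\ \cite[Theorem 5]{MD}). There are $\epsilon_0>0$ and $K\ge1$ such that every $F$ with $\|F-f\|_{C^2}\le\epsilon_0$ is Morse, has $N_T(F)=N_T(f)$ for all $T$, and satisfies
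\[
R(F)\ge1/K,\qquad \delta_F/K\le|\nabla F|\le K\delta_F,\qquad\text{where }\delta_F:=\min\big(1,d(\cdot,Z(\nabla F))\big).
\]
Indeed, on a fixed coordinate ball about each critical point of $f$, the Hessian of $F$ stays close to one invertible matrix. The coordinate gradient is then uniformly bi-Lipschitz there, with a single zero near the center. Outside these balls, $|\nabla F|$ is bounded below.

Let $g$ satisfy the hypothesis, and put $r:=r_0R(g)/(13K)>0$. A ball of radius at most $6r$ about a critical point of $F$ or $g$ is small, and contains at most one critical point of each. Split $g-f=h'+h''$ by Lemma \ref{lem:split}(ii), and take $F:=f+h'$. We have $r^{-\gamma}\|g-f\|_X\le(13K/r_0)^\gamma c$, so $\|F-f\|_{C^2}\le\epsilon_0$ if $c$ is small.

For $t<1/K$, the set $\{|\nabla F|\le tr\}$ is covered by $N_C(f)$ balls of radius $Ktr$. Since $g-F=h''$, \eqref{eq:incl} gives
\[
\Lambda(E_1(F,g))\le 2N_C(f)Ktr+r\,(C'c/t)^q,
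\]
with $C'$ independent of $g$. Choosing first $t$ and then $c$, we make this less than $r/(32K^2)$. We now apply Theorem \ref{thm:local} twice, with $F$ in place of $f$ and $\theta=1$.

At $p\in Z(\nabla F)$, take $(r_1,r_2)=(3r,6r)$. On this ball $\delta_F=d(\cdot,p)$, so $m/M\ge1/(2K^2)$ and $\kappa\ge r/(32K^2)$. The pair $(F,g)$ shows that $g$ has a critical point of type $T(F,p)$ in $B_{6r}(p)$, and it has no other there. These balls are disjoint.

Any other critical point $w$ of $g$ has $\delta_F(w)>6r$. On $B_{2r}(w)$, the function $\delta_F$ lies between $\frac23\delta_F(w)$ and $\frac43\delta_F(w)$. With $(r_1,r_2)=(r,2r)$ we again have $\kappa\ge r/(32K^2)$. If $w$ were visible, the pair $(g,F)$ would give a critical point of $F$ in $B_{2r}(w)$, and there is none. Thus $N_T(g)=N_T(F)=N_T(f)$ for $T\neq0$.

For the converse, write $f=f(p)+Q(x)$ in a Morse chart, with $Q$ a quadratic form. Choose $k\in C_c^\infty(\R^D\setminus\{0\})$ such that $Q+k$ has exactly two extra critical points, both Morse, of indices $D-1$ and $D$. For large $n$, let $g_n:=f+n^{-2}k(nx)$, which equals $f(p)+n^{-2}(Q+k)(nx)$ in the chart. It has one extra maximum, and $R(g_n)$ is comparable to $1/n$. Scaling gives $\|g_n-f\|_X\le Cn^{-2+s-D/q}=Cn^{-\gamma}$.
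\end{proof}

On a surface, for example, an estimate $g$ of such an $f$ has the correct numbers of maxima, minima and saddles as soon as $\|g-f\|_{H^2}<cR(g)$.

\section{Probabilistic Results}\label{sec:prob}

Let $G_n$ and $G$ be Borel random elements of $C^1(S)$, and write $\rightsquigarrow$ for convergence in law. Let $N$ be any finite list of the counts $N_M$, $N_m$, $N_S$, $N^H_\lambda$ ($\lambda\neq0$) and $N_T$ ($T\ne0$), set to zero where $R=0$.

These quantities are measurable. The set $\{R<\delta\}$ is a countable union of closed subsets of $C^1(S)$. On each set $\{R\ge\delta\}$ with $\delta>0$, the map $N$ is continuous by Lemma \ref{lem:length} and Theorem \ref{thm:main}.

\begin{thm}[Probabilistic Critical Point Convergence]\label{thm:prob}
Let $1<q<\infty$ and $(s-1)q>D-1$. Suppose that:
\begin{itemize}
\item[$(P_1)$] the finite-dimensional distributions of $G_n$ converge to those of $G$;
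\item[$(P_2)$] $\|G_n\|_{W^{s,q}}$ is bounded in probability;
\item[$(P_3)$] $R(G)>0$ almost surely.
\end{itemize}
Then $N(G_n)\rightsquigarrow N(G)$, provided that
\begin{itemize}
\item[$(P_4)$] $\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb P[R(G_n)<\delta]=0$.
\end{itemize}
If $(P_1)$--$(P_3)$ hold, and $G$ and all $G_n$ are almost surely Morse with no critical points on $\partial S$, then $N_C(G_n)\rightsquigarrow N_C(G)$ if and only if $(P_4)$ holds.
\end{thm}

\begin{remark}
Theorem 6 of \cite{MD} assumes weak convergence of the gradients in the uniform norm, and summability of the probabilities that two critical points are $\delta$-close. Here tightness replaces summability. On a surface, $(P_2)$ holds as soon as $\sup_n\mathbb E\|G_n\|_{H^2}^2<\infty$.
\end{remark}

\begin{proof}
Since $s>s_q\ge D/q$, bounded subsets of $W^{s,q}(S)$ are precompact in $C^0(S)$. So $(P_1)$ and $(P_2)$ give $G_n\rightsquigarrow G$ in $C^0(S)$. Every subsequence thus has a further subsequence along which
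\[
\big(G_n,\ \|G_n\|_{W^{s,q}},\ R(G_n)\big)\rightsquigarrow(G,L,R_\infty)\quad\text{in }C^0(S)\times[0,\infty]\times[0,1],
\]
with $L<\infty$ almost surely. By Skorokhod's theorem we may take this convergence to be almost sure. The inclusion $C^1(S)\to C^0(S)$ is a Borel isomorphism onto a Borel set, by the Lusin--Souslin theorem, and the Sobolev norm is lower semicontinuous on $C^0(S)$. The representatives therefore still lie in $C^1(S)$, and for each $n$ their last two coordinates are still the norm and resolution of the first.

Almost surely, $G_n-G$ tends to zero uniformly and is eventually bounded in $W^{s,q}$. By $(P_3)$ and Theorem \ref{thm:sharp}(i), Assumption \ref{A1} holds almost surely. Under $(P_4)$ we have $R_\infty>0$ almost surely, so $N(G_n)\to N(G)$ by Theorem \ref{thm:main}. This proves the first claim. It also proves the ``if'' part of the second, since $N_C=N_M+N_m+N_S$ for Morse functions.

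Conversely, suppose in the Morse case that $N_C(G_n)\rightsquigarrow N_C(G)$. With the same representatives, put $Y_n:=\arctan N_C(G_n)-\arctan N_C(G)$. Then $\mathbb EY_n\to0$, while $\liminf_nY_n\ge0$ almost surely by Corollary \ref{cor:nec}. As $Y_n$ is bounded, $\mathbb E|Y_n|\to0$. Along a further subsequence, $N_C(G_n)\to N_C(G)$ almost surely, and Corollary \ref{cor:nec} gives $R_\infty>0$. So no subsequential limit law of $R(G_n)$ has an atom at $0$, which is $(P_4)$.
\end{proof}

\section{Discussion}\label{sec:disc}

The threshold has a simple explanation. Without a separation condition, a spurious peak and its companion saddle can be created near a single point. With one, the gradient must be disturbed on a set of definite length. The cheapest such disturbance lies along a curve, which has codimension $D-1$ rather than $D$.

Two questions are left open. First, the angle $\theta>0$ is used to close the rim of the lens, and we do not know whether Theorem \ref{thm:main} survives if only exactly opposite gradients are counted in the reversal set. Second, we have assumed throughout that the limit is $C^1$, although members of an admissible space need not be. A notion of critical point for such rough limits, perhaps defined through lenses, might remove this restriction.

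\appendix

\section{The Length Estimates}\label{app:split}

\begin{proof}[Proof of Lemma \ref{lem:split}]
We first work on $\R^D$, with $\Lambda$ defined by the Euclidean distance. Let $u\in B^s_{q,\rho}(\R^D)$ and $J\ge0$, and put $U_j:=|\Delta_ju|+|\nabla\Delta_ju|$. Admissibility gives
\begin{equation}\label{eq:tail}
\sum_{j\ge J}2^{js_q}\|\Delta_ju\|_{L^q}\le C2^{-J(s-s_q)}\|u\|_{B^s_{q,\rho}} .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\Lambda\Big(\Big\{\sum_{j\ge J}U_j>t\Big\}\Big)\le\Big(C2^{-J(s-s_q)}\|u\|_{B^s_{q,\rho}}/t\Big)^q .
\end{equation}
There is a fixed Schwartz function $\varphi$ with $\Delta_ju=\Delta_ju*2^{jD}\varphi(2^j\cdot)$ for all $j$. Hence
\[
U_j(x)\le C2^j\int|\Delta_ju(y)|\,\frac{2^{jD}\,dy}{(1+2^j|x-y|)^{D+1}} .
\]
For $q=\infty$, this and \eqref{eq:tail} prove the claim. For $q<\infty$, apply H\"older's inequality and sum over the dyadic cubes $Q$ of side $2^{-j}$, to get
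\[
\sum_Q\sup_QU_j^q\le C2^{j(q+D)}\|\Delta_ju\|_{L^q}^q .
\]
Let $\psi:\R^D\to\R$ be $1$-Lipschitz. Each $\psi(Q)$ is an interval of length at most $\sqrt D\,2^{-j}$. Define
\[
F_j(\tau):=\Big(\sum_Q\mathbf 1_{\psi(Q)}(\tau)\sup_QU_j^q\Big)^{1/q}.
\]
Then $U_j\le F_j\circ\psi$ and $\|F_j\|_{L^q(\R)}\le C2^{js_q}\|\Delta_ju\|_{L^q}$. So $\psi$ maps $\{\sum_{j\ge J}U_j>t\}$ into $\{\sum_{j\ge J}F_j>t\}$. The inequalities of Chebyshev and Minkowski, together with \eqref{eq:tail}, give \eqref{eq:claim}.

Put $u':=\sum_{j<J}\Delta_ju$ and $u'':=u-u'$. The partial sums of the Littlewood--Paley series are convolutions with a Schwartz approximate identity. They therefore converge, with their gradients, at every point near which $u$ is $C^1$. At such points, $|u''|+|\nabla u''|\le\sum_{j\ge J}U_j$. If $\gamma>0$, Bernstein's inequality also gives
\[
\|u'\|_{C^2}\le C\sum_{j<J}2^{j(2+D/q)}\|\Delta_ju\|_{L^q}\le C2^{J\gamma}\|u\|_{B^s_{q,\rho}} .
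\]

Now extend $h$ to the closed manifold with at most twice its norm. Use the partition of unity to write the extension as a finite sum $\sum_iu_i$, with $u_i$ supported in the $i$th chart. Let $\chi_i$ be a fixed cutoff in that chart, equal to $1$ on the support of the $i$th member of the partition. Set $h':=\sum_i\chi_iu_i'$ and $h'':=\sum_i\chi_iu_i''$. Each chart is bi-Lipschitz on $S\cap\operatorname{supp}\chi_i$, and $\Lambda$ is subadditive, so
\[
\Lambda(\{x\in\Int S:|\nabla h''|>t\})\le\big(C2^{-J(s-s_q)}\|h\|_X/t\big)^q .
\]
Taking $J=0$ proves (i). For (ii), choose $J$ with $2^{-J}\le r<2^{1-J}$, replace $t$ by $tr$, and note that $s-s_q-1=1/q-\gamma$.
\end{proof}

\section{The Homology of a Lens}\label{app:lens}

The argument follows the usual proof of the second deformation lemma (see \cite{Chang} or \cite[Section 4]{GT}), with the flow stopped at the lower face.

\begin{proof}[Proof of Lemma \ref{lem:lens}]
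Replacing $(a,b,g)$ by $(-b,-a,-g)$ preserves adaptedness and exchanges the faces. It is therefore enough to treat $W^-$ and minima. We work in a chart, and first consider case (ii). Put $c:=g(w)$. The faces contain no critical points, so $a(w)<0<b(w)$. Thus $w$ is interior to $W$, and some open set $U\supset W$ in $\Int B$ contains no other critical point.

\emph{Step 1: the flow.} The conditions defining adaptedness are open, and convex in the vector. A partition of unity therefore gives a smooth field $\xi_0$ on $U\setminus\{w\}$ with $|\xi_0|\le1$ and $dg(\xi_0)<0$, such that $da(\xi_0)<0$ and $db(\xi_0)<0$ on $W^+\cup W^-$. Let $\xi:=\chi(x)|x-w|\,\xi_0$, where $\chi\in C^\infty_c(U)$ takes values in $[0,1]$ and equals $1$ near $W$. Since $|\xi|\le|x-w|$, its flow $\phi_t$ is complete and extends continuously with $w$ as a fixed point.

An orbit in $W$ stays in $W$ until it meets $W^-$, because $a$ is decreasing on $W^+$. Immediately afterwards it has $b<0$. An orbit that stays in $W$ for all positive time converges to $w$, because $dg(\xi)<0$ on $W\setminus\{w\}$.

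\emph{Step 2: $W$ deformation retracts onto $A:=W^-\cup(W\cap\{g\le c\})$.} For $x\in W$, let $\sigma(x)\in[0,\infty]$ be the first time its orbit meets $A$. As $A$ is closed, $\sigma$ is lower semicontinuous. If $x\ne w$ and $\sigma(x)<\infty$, then just after time $\sigma(x)$ the orbit has $b<0$ or $g<c$. Nearby orbits do too, and so they have met $A$ by then. Hence $\sigma$ is continuous on $W\setminus\{w\}$. Define
\[
\eta(t,x):=\phi_{\min(t,\sigma(x))}(x),\qquad (t,x)\in[0,\infty]\times W,
\]
where $\phi_\infty(x):=w$. This map is continuous except possibly where $x=w$, or where $t=\sigma(x)=\infty$.

Fix a small $\epsilon>0$. On the shell $\epsilon/2\le|x-w|\le\epsilon$ we have $dg(\xi)\le-\mu|\xi|$ for some $\mu>0$, so crossing the shell lowers $g$ by at least $\mu\epsilon/2$. Let
\[
O:=\{y:|y-w|<\epsilon/2,\ g(y)<c+\mu\epsilon/2\}.
\]
An orbit starting in $O$ meets $A$ before it can cross the shell. So $|\eta(t,y)-w|\le\epsilon$ for all $y\in O$ and all $t$, which gives continuity where $x=w$. If $\sigma(x)=\infty$, choose $t_0<\infty$ with $\eta(t_0,x)\in O$. Then $\eta(t_0,x')\in O$ for $x'$ near $x$, and so $|\eta(t,x')-w|\le\epsilon$ for all $t\ge t_0$. Thus $\eta$ is continuous, and it is a strong deformation retraction.

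\emph{Step 3: proof of (i) and (ii).} An orbit starting in $A\setminus\{w\}$ remains in that set until it meets $W^-$. It does so in finite time, since otherwise it would converge to $w$ while $g$ decreases strictly from a value at most $c$. The hitting time is continuous, as in Step 2. So $A\setminus\{w\}$ deformation retracts onto $W^-$, and
\[
H_*(W,W^-)\cong H_*(A,W^-)\cong H_*(A,A\setminus\{w\})\cong C_*(g,w).
\]
The last isomorphism is excision, as $A$ agrees with $\{g\le c\}$ near $w$. In case (i), omit the factor $|x-w|$ from $\xi$. Every orbit in $W$ then meets $W^-$ in finite time, and $W$ deformation retracts onto $W^-$.

\emph{Step 4: proof of (iii).} If $w$ is a local minimum, it is an isolated point of $A$. Then $V:=\{x\in W:\eta(\infty,x)=w\}$ is non-empty, open and closed in $W$, and disjoint from $W^-$. Let $F$ be adapted to $W$, and let $y$ minimize $F$ over $V$. We have $b(y)>0$. If $a(y)=0$, a short step along the vector given by adaptedness would remain in $W$, hence in $V$, and would lower $F$. So $a(y)<0<b(y)$. Thus $V$ is a neighborhood of $y$ in $S$, and $y$ is a local minimum of $F$.
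\end{proof}

\end{document}
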